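\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Maximal Invariant Set Complexity of the Best Reversible Markov Chain under One Tight Density Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the smallest number of iterations in which the maximal invariant set can be computed, over all ergodic reversible Markov chains with a given graph and steady state. The density at one state may exceed its steady-state value by a factor $1+\varepsilon$, and the others by a common factor of at least $2$. Suppose that the graph is undirected with $n$ states, the steady state is uniform up to a constant factor, $\varepsilon$ is at most half of its smallest entry, and the distinguished state has eccentricity $D$ at least a large constant times $\log n$. Then every reversible chain needs $\Omega((D/\log n)^2\log(n/\varepsilon))$ iterations and facets, and an explicit one needs $O(D^2\log(n/\varepsilon))$ iterations. Each order is attained on some graphs. For larger margins, quantiles of the distance replace $D$. We also show that the fastest mixing chain, which has been proposed as a heuristic for this problem, can need $\Omega(n)$ iterations where $O(\log n)$ suffice, and that the lower bound fails without reversibility.
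\end{abstract}

\section{Introduction}

\subsection{Background}

The maximal invariant set of a constrained system consists of the initial conditions that never lead to a violation. The algorithm of Gilbert and Tan \cite{GT} finds it by imposing the constraints at times $0,1,2,\dots$ until the new ones are redundant. The last time needed, $t^*$, controls the cost of computing and storing the set. Ossareh and Kolmanovsky \cite{OK} give a priori upper bounds on $t^*$ for a given stable linear system.

In swarm guidance the system is a Markov chain, the constraints bound the density of agents, and the transition probabilities are ours to choose. Janak and A\c{c}\i{}kme\c{s}e \cite{JA} proved that $t^*$ is finite for an ergodic chain with a strictly safe steady state. They estimated it by the relaxation time multiplied by the logarithm of the inverse safety margin. To make $t^*$ small they therefore proposed, as a heuristic, the semidefinite program (SDP) for the fastest mixing reversible chain \cite{BDX}. This leaves open how small $t^*$ can be made, and whether the SDP comes close.

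The SDP itself is well understood. For a uniform steady state its value is governed by the vertex bottlenecks of the graph \cite{Roch,OZ}. Olesker-Taylor and Zanetti \cite{OZ} bypass bottlenecks with a weighted breadth-first tree, at the price of changing the steady state. Distances also limit mixing, by the Chebyshev polynomial arguments of Carne \cite{Carne} and of Chung, Faber and Manteuffel \cite{CFM}. However, lower bounds on mixing do not bound $t^*$, since the algorithm can stop long before the chain mixes. In the example of \cite{JA} the relaxation time is $200$ and $t^*=3$. We know of no earlier lower bound on $t^*$ that covers all reversible chains on a given graph.

In this paper we treat one tight density bound, with relative margin $\varepsilon$. For a nearly uniform steady state, a small margin, and a tight state whose eccentricity $D$ exceeds a large multiple of $\log n$, the best reversible chain has
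\[
c\,\frac{D^2}{\log^2 n}\log\frac n\varepsilon\;\le\; t^*\;\le\; C\,D^2\log\frac n\varepsilon .
\]
Thus distance matters and bottlenecks do not. The lower bound (Theorem \ref{lower}) has a version for every positive steady state. Its main step is a commutator estimate that stays effective when transition probabilities are arbitrarily small. The upper bound (Theorem \ref{upper}) keeps the steady state exact, and tunes a tree so that its slow modes vanish at the tight state. Section \ref{examples} shows that both bounds can be attained, that the SDP can lose a factor of order $n/\log n$, and that a nonreversible chain can remove the dependence on $\varepsilon$.

\subsection{Notation}

Markov matrices are column stochastic, $\Delta$ is the probability simplex, and $x[k]=M^kx[0]$. We write $\one$ for the all-ones vector, $e_i$ for a coordinate vector, $\odot$ for the entrywise product, and $v(\mathcal A)=\sum_{i\in\mathcal A}v_i$. Vector inequalities are entrywise. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural. For symmetric $S$ the matrix $F(S)$ is defined spectrally, and $\Lip(F)$ is the Lipschitz constant of $F$ on $[-1,1]$. On that interval the Chebyshev polynomials satisfy $|T_j|\le1$ and $|T_j'|\le j^2$.

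\section{Problem Formulation}

Fix a connected undirected graph on $n\ge2$ states, a steady state $v\in\Delta$ with $v>0$, and a state $o$. A \emph{design} is an ergodic Markov matrix $M$ with $Mv=v$ such that $M_{ij}=0$ unless $i$ and $j$ are equal or adjacent. It is \emph{reversible} if $M\diag(v)$ is symmetric. The safe set is
\begin{equation}\label{safe}
\mathcal X=\{x\in\Delta\mid x_o\le(1+\varepsilon)v_o,\ x\le bv\},\qquad 0<\varepsilon\le\tfrac12,\quad b\ge2 .
\end{equation}
The swarm example of \cite{JA} has one density bound for all bins, and its steady state is constant away from four terminal bins. With a single terminal bin, such a problem has the form \eqref{safe}.

Let $\cO_t=\{x\mid M^kx\in\mathcal X,\ 0\le k\le t\}$, and let $t^*$ be the least $t$ with $\cO_t=\cO_{t+1}$. Algorithm 2 of \cite{JA} stops at $t^*$, which is finite, and returns the maximal invariant set $\cO_\infty=\cO_{t^*}$. Every design preserves the inequality $x\le bv$, so only the bound at $o$ produces new constraints. Our problem is to minimize $t^*$ over reversible designs.

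The bounds involve
\[
N=\frac1{\min_i v_i}\ge n,\qquad \kappa=N\max_{i\ne o}v_i,\qquad
R(\delta)=\max\big\{d\mid v(\{i\mid\dist(o,i)\ge d\})\ge\delta\big\}.
\]
For uniform $v$ we have $N=n$ and $\kappa=1$. For $0<\delta\le1/N$, the radius $R(\delta)$ is the eccentricity $\max_i\dist(o,i)$.

As in \cite{JA}, put $r=v^{1/2}$ entrywise and $Q=\diag(r)$. For a reversible design, $S=Q^{-1}MQ$ is symmetric with spectrum in $(-1,1]$. Its eigenvalue $1$ is simple, with unit eigenvector $r$. We also write $P=M^T=Q^{-1}SQ$. Two facts will be used often: $r_ir_j\ge1/N$, and $C(S)_{ij}=0$ for every polynomial $C$ of degree less than $\dist(i,j)$.

\section{Invariant Set Complexity}

We first show that a lower bound on $t^*$ applies to every method that lists the facets of $\cO_\infty$. We then turn termination into a polynomial inequality and bound the degree of the polynomial.

\subsection{Facets and Termination Certificates}

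\begin{proposition}\label{facets}
For every design with $t^*\ge1$, the polytope $\cO_\infty$ has at least $t^*+1$ facets.
\end{proposition}
\begin{proof}
Let $t=t^*$, $a_k=e_o^TM^k$ and $\beta=(1+\varepsilon)v_o$. Take $x\in\cO_{t-1}\setminus\cO_t$, and let $z$ be the point strictly between $v$ and $x$ with $a_tz=\beta$. Then $0<z<bv$, and $a_kz<\beta$ for $k<t$. Hence all points of $\mathcal H=\{w\mid\one^Tw=1,\ a_tw=\beta\}$ near $z$ belong to $\cO_t=\cO_\infty$.

Suppose that $a_kz=\beta$ for some $k>t$. Then $a_k$ has a local maximum on $\mathcal H$ at $z$, so it equals $\beta$ on $\mathcal H$. Also $a_kv=a_tv$, and $\mathcal H\cup\{v\}$ spans $\mathbb R^n$. Thus $a_t=a_tM^{k-t}$, and ergodicity gives $a_t=v_o\one^T$. This contradicts $a_tz=\beta$.

For $0\le j\le t$, the only inequality active at $M^jz\in\cO_\infty$ is therefore $a_{t-j}w\le\beta$. These $t+1$ inequalities define distinct facets.
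\end{proof}

For $0<\gamma\le1$ define
\[
\ell_\gamma(z)=1-\frac{1-z}{\gamma}.
\]
This factor equals $1$ at $z=1$ and cancels a mode with eigenvalue $1-\gamma$. The next lemma starts from the Farkas certificate used in \cite{JA}, and shows that it consists of an average over time and one such cancellation.

\begin{lemma}\label{certificate}
For every reversible design there are $\gamma\in(0,1]$ and a polynomial $q$ of degree $t^*$, with nonnegative coefficients and $q(1)=1$, such that
\begin{align}
|e_o^T(\ell_\gamma q)(P)f|&\le\varepsilon\|f\|_\infty\quad\text{whenever }v^Tf=0,\label{cert1}\\
\|(\ell_\gamma q)(S)e_o-r_or\|&\le\varepsilon r_o\sqrt N .\label{cert2}
\end{align}
\end{lemma}
\begin{proof}
Let $t=t^*$ and $\mathcal K=\{f\mid v^Tf=0,\ \|f\|_\infty\le1\}$. For $f\in\mathcal K$, the vector $x=v\odot(\one+f)$ lies in $\Delta$, and $M^kx=v\odot(\one+P^kf)\le bv$. Since $\cO_t=\cO_{t+1}$, the inequalities $e_o^TP^kf\le\varepsilon$ for $0\le k\le t$ imply $e_o^TP^{t+1}f\le\varepsilon$ on $\mathcal K$. Linear programming duality gives multipliers $Y_k\ge0$ for which $p(z)=z^{t+1}-\sum_{k=0}^tY_kz^k$ satisfies $e_o^Tp(P)f\le\varepsilon p(1)$ on $\mathcal K$. As $\mathcal K=-\mathcal K$,
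\begin{equation}\label{dual}
|e_o^Tp(P)f|\le\varepsilon p(1)\qquad(f\in\mathcal K).
\end{equation}
In particular $p(0)\le0\le p(1)$.

Let $z_0$ be the largest root of $p$ in $[0,1]$, and write $p=(z-z_0)\tilde q$. If $z_0>0$, the coefficients of $\tilde q$ obey $\tilde q_k=(\tilde q_{k-1}+Y_k)/z_0$ with $\tilde q_{-1}=0$, so they are nonnegative. If $z_0=0$, all $Y_k$ vanish, since otherwise $p$ would be negative just to the right of $0$. In that case $\tilde q=z^t$. Set $q=\tilde q/\tilde q(1)$.

If $z_0<1$, take $\gamma=1-z_0$. Then $\ell_\gamma q=p/p(1)$, and \eqref{cert1} follows from \eqref{dual}. If $z_0=1$, then \eqref{dual} says that $e_o^Tq(P)(P-I)$ vanishes on the $P$-invariant subspace $v^\perp$. Since $P-I$ is invertible there, $e_o^Tq(P)$ vanishes on $v^\perp$, and \eqref{cert1} holds with $\gamma=1$.

Finally, $w=(\ell_\gamma q)(S)e_o-r_or$ is orthogonal to $r$. Taking $f=Q^{-1}w$ in \eqref{cert1} gives $\|w\|^2/r_o\le\varepsilon\sqrt N\|w\|$, which is \eqref{cert2}.
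\end{proof}

Because its coefficients are nonnegative, $q$ satisfies
\begin{equation}\label{qbounds}
|q(z)|\le1\quad(|z|\le1),\qquad q(z)\ge z^{t^*}\quad(0<z\le1).
\end{equation}

\subsection{Lower Bound for All Reversible Chains}

Inequality \eqref{cert1} forces some entry of $(\ell_\gamma q)(S)$ between $o$ and a distant state to be large. We would like to contradict this by approximation with a polynomial of low degree, as in \cite{Carne,CFM}. The obstacle is that $\ell_\gamma$ magnifies the error by $1/\gamma$, and there is no lower bound on $\gamma$. We will see that a small $\gamma$ forces the chain to have a bottleneck, which reduces the error by a matching factor. The following estimate detects that bottleneck.

\begin{lemma}\label{commutator}
For a reversible design, a Lipschitz function $F$, a vector $h\in\mathbb R^n$ and a state $y$,
\[
|F(S)_{oy}|\,|h_o-h_y|\le N^2\Lip(F)\,\|(I-S)Qh\| .
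\]
\end{lemma}
\begin{proof}
Let $H=\diag(h)$. In an orthonormal eigenbasis of $S$, the entries of $F(S)H-HF(S)$ are those of $H$ multiplied by $F(\lambda_k)-F(\lambda_l)$. This gives the standard inequality (see \cite{Kit})
\[
\|F(S)H-HF(S)\|_F\le\Lip(F)\,\|SH-HS\|_F .
\]
The $(o,y)$ entry of the matrix on the left is $F(S)_{oy}(h_y-h_o)$.

To bound the right side, let $c_{ij}=M_{ij}v_j=c_{ji}$, so that $S_{ij}=c_{ij}/(r_ir_j)\le Nc_{ij}$. Suppose that $h_i>h_j$, and let $\mathcal A=\{k\mid h_k\ge h_i\}$. Then
\[
c_{ij}(h_i-h_j)\le\sum_{k\in\mathcal A,\,l\notin\mathcal A}c_{kl}(h_k-h_l)
=\sum_{k\in\mathcal A}r_k\big((I-S)Qh\big)_k\le\|(I-S)Qh\| .
\]
Each of the $n^2\le N^2$ entries of $SH-HS$ thus has modulus at most $N\|(I-S)Qh\|$.
\end{proof}

\begin{lemma}\label{approx}
Fix a reversible design, a state $y$ with $\dist(o,y)\ge D\ge2$, and $\gamma\in(0,1]$. Let $\varphi:[-1,1]\to[-1,1]$ satisfy $\varphi(1)=1$ and
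\begin{equation}\label{hyp}
\|(\ell_\gamma\varphi)(S)e_o\|\le\sqrt N,\qquad (\ell_\gamma\varphi)(S)_{oy}\ge\frac1{2N}.
\end{equation}
If a polynomial $C$ of degree less than $D/2$ satisfies $|\varphi-C|\le\eta$ on $[-1,1]$ and $\Lip(\varphi-C)\le\eta$, then $\eta\ge1/(24N^4)$.
\end{lemma}
\begin{proof}
We may assume that $\eta\le1/(6N)$. Put $h=Q^{-1}\varphi^2(S)e_o$. Since $\varphi^2\ge0$ and $\varphi(1)=1$, we have $\varphi^2(S)_{oo}\ge r_o^2$, so $h_o\ge r_o$. On the other hand, $C^2(S)_{yo}=0$ and $|\varphi^2-C^2|\le3\eta\le1/(2N)$. Hence $h_y\le1/(2Nr_y)\le r_o/2$, and
\[
h_o-h_y\ge\frac1{2\sqrt N}.
\]
From $1-z=\gamma(1-\ell_\gamma(z))$ we obtain
\[
\|(I-S)Qh\|=\gamma\,\|\varphi(S)\,(\varphi-\ell_\gamma\varphi)(S)e_o\|\le\gamma(1+\sqrt N)\le2\gamma\sqrt N .
\]
Now let $F=\ell_\gamma\cdot(\varphi-C)$. Since $|\ell_\gamma|\le2/\gamma$ and $\Lip(\ell_\gamma)=1/\gamma$, we have $\Lip(F)\le3\eta/\gamma$. The degree of $\ell_\gamma C$ is at most $(D+1)/2<D$, so $F(S)_{oy}=(\ell_\gamma\varphi)(S)_{oy}$. Lemma \ref{commutator} gives
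\[
\frac1{2N}\cdot\frac1{2\sqrt N}\le N^2\cdot\frac{3\eta}\gamma\cdot2\gamma\sqrt N .
\]
The factors of $\gamma$ cancel, and the claim follows.
\end{proof}

\begin{theorem}\label{lower}
Consider the safe set \eqref{safe} on any connected undirected graph, with any $v>0$, and let $D=R(2\varepsilon)$. Every reversible design satisfies
\begin{align}
t^*&\ge\frac{D^2}{96\log N}&&\text{if }D\ge2,\label{low1}\\
t^*&\ge\frac1{1800}\Big(\frac D{\log N}\Big)^2\log\frac N\varepsilon&&\text{if }D\ge30\log N.\label{low2}
\end{align}
The same bounds hold for the number of facets of $\cO_\infty$.
\end{theorem}
\begin{proof}
Let $t=t^*$, and take $\gamma$ and $q$ from Lemma \ref{certificate}. In both cases $N\ge D+1\ge3$.

(First bound) We apply Lemma \ref{approx} to $\varphi=q$. By \eqref{cert2} and orthogonality, $\|(\ell_\gamma q)(S)e_o\|^2\le1+N/4\le N$. Let $\mathcal A$ be the set of states at distance at least $D$ from $o$, so that $v(\mathcal A)\ge2\varepsilon$. Apply \eqref{cert1} to the indicator of $\mathcal A$ minus $v(\mathcal A)\one$. This gives
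\[
\sum_{y\in\mathcal A}(\ell_\gamma q)(P)_{oy}\ge v(\mathcal A)-\varepsilon\ge v(\mathcal A)/2 .
\]
Some $y\in\mathcal A$ therefore has $(\ell_\gamma q)(P)_{oy}\ge v_y/2$, that is, $(\ell_\gamma q)(S)_{oy}\ge r_or_y/2$. So \eqref{hyp} holds. In particular $t\ge1$, since otherwise we could take $C=q$ and $\eta=0$.

We use Carne's expansion $z^k=\mathbb E\,T_{|\xi_k|}(z)$, where $\xi_k$ is a sum of $k$ independent uniform signs \cite{Carne}. Expand each monomial of $q$ in this way, and let $C$ retain the terms with $|\xi_k|<D/2$. For $k\le t$, Hoeffding's inequality bounds the discarded probability by $2e^{-D^2/(8t)}$. Lemma \ref{approx} thus applies with $\eta=2t^2e^{-D^2/(8t)}$, and
\[
e^{D^2/(8t)}\le48N^4t^2 .
\]
If $t\le N^2$, the right side is at most $N^{12}$, which proves \eqref{low1}. If $t>N^2$, then \eqref{low1} follows from $D<N$.

(Second bound) Let $m=\lceil D/2\rceil-1\ge D/3$ and $\alpha=10\log N/m\le1$. Let $\psi$ be the increasing affine map of $[-1,1]$ onto $[-1,\cosh\alpha]$. Its slope lies in $[1,2]$. Set
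\[
C(z)=\frac{T_m(\psi(z))}{\cosh(m\alpha)},
\]
and let $\sigma$ be the largest zero of $C$. Then $\psi(\sigma)=\cos\frac\pi{2m}$, and $C$ increases from $0$ to $1$ on $[\sigma,1]$. Since $m\alpha\ge10$,
\[
1-\sigma\le\cosh\alpha-\cos\frac\pi{2m}\le0.55\alpha^2+\frac{\pi^2}{8m^2}\le0.6\alpha^2 .
\]
Consequently $\sigma\ge0.4$ and
\begin{equation}\label{sigma}
\log(1/\sigma)\le(1-\sigma)/\sigma\le1.5\alpha^2\le1350(\log N/D)^2 .
\end{equation}

Let $\varphi=C$ on $[\sigma,1]$ and $\varphi=0$ on $[-1,\sigma]$. The function $\varphi-C$ is continuous. Its modulus and Lipschitz constant are at most
\[
4m^2e^{-m\alpha}\le N^{-8}<1/(24N^4).
\]
By Lemma \ref{approx}, condition \eqref{hyp} must fail for this $\varphi$ and the state $y$ found above.

By \eqref{qbounds}, $|\varphi|\le\sigma^{-t}|q|$ on $[-1,1]$. Expanding $e_o$ in eigenvectors of $S$ and using \eqref{cert2}, we get
\[
\|(\ell_\gamma\varphi)(S)e_o-r_or\|\le\sigma^{-t}\varepsilon\sqrt N .
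\]
If the right side were at most $1/(2N)$, both inequalities in \eqref{hyp} would hold. Therefore
\[
t\log\frac1\sigma>\log\frac1{2\varepsilon N^{3/2}}\ge\log\frac N\varepsilon-4\log N .
\]
Combining this with \eqref{sigma} and \eqref{low1},
\[
\Big(\frac D{\log N}\Big)^2\log\frac N\varepsilon\le1350\,t+\frac{4D^2}{\log N}\le1734\,t .
\]
This proves \eqref{low2}. The statement about facets follows from Proposition \ref{facets}.
\end{proof}

\section{Markov Chain Synthesis for Early Termination}

On a graph with bottlenecks, every reversible design has slow modes. However, a mode affects the constraint at $o$ only if its eigenvector is nonzero there. In a weighted tree, two branches at a vertex that have the same smallest Dirichlet eigenvalue give an eigenvector supported on those branches. This mechanism is familiar from the study of characteristic vertices of trees \cite{KNS}. We impose the equality at every vertex, and show that doing so hides all slow modes except possibly one.

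\subsection{Synthesis Procedure}

Take a subtree of the graph, rooted at $o$, of depth $d\ge1$. Give each state the mass $\mu_i=Nv_i\ge1$, so that $\mu_i\le\kappa$ for $i\ne o$. The edge from $j$ to its parent will receive a weight $c_j>0$. Let $L_i$ be the weighted Laplacian of the tree formed by $i$ and its descendants, and let $m_i$ be the mass of that tree. With $\mu$ restricted to the same states, define
\[
Z_i(s)=e_i^T\big(L_i-s\diag(\mu)\big)^{-1}e_i .
\]
The spectral theorem gives
\begin{equation}\label{poles}
Z_i(s)=-\frac1{m_is}+\sum_k\frac{a_k}{\omega_k-s},\qquad a_k>0 .
\end{equation}
Here $\omega_k$ runs over those positive eigenvalues of $\diag(\mu)^{-1/2}L_i\diag(\mu)^{-1/2}$ that have an eigenvector which is nonzero at $i$. In particular, $Z_i$ is strictly increasing between its poles. Taking a Schur complement gives the identity of rational functions
\begin{equation}\label{rec}
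\frac1{Z_i(s)}=-\mu_is+\sum_{j\text{ child of }i}\frac1{W_j(s)},\qquad W_j=Z_j+\frac1{c_j}.
\end{equation}
Algorithm \ref{alg} makes the functions $W_j$ of siblings vanish at a common point.

\begin{algorithm}
\caption{Tree weights that hide slow modes from $o$}\label{alg}
\begin{algorithmic}
\For{each vertex $i$ of the tree, children before parents}
 \If{$i$ has no children}
  \State $s_i\gets\infty$
 \Else
  \State $s_i\gets$ the solution $s\in(0,\min_js_j)$ of $\sum_j\big(-1/Z_j(s)\big)=1/4$, where $j$ runs over the children of $i$
  \State $c_j\gets-1/Z_j(s_i)$ for each child $j$
 \EndIf
 \State compute $Z_i$ from \eqref{rec}
\EndFor
\State $M_0\gets I-L_o\diag(\mu)^{-1}$, with $L_o$ extended by zero outside the tree
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{defined}
Algorithm \ref{alg} is well defined. If $i$ has height $k$, then $Z_i$ is finite and negative on $(0,s_i)$, it tends to $0$ as $s\uparrow s_i$, and $1/s_i\le4kN$.
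\end{lemma}
\begin{proof}
For a leaf, $Z_i=-1/(\mu_is)$. Assume the claims for the children $j$ of $i$. Each $-1/Z_j$ increases continuously from $0$ to $\infty$ on $(0,s_j)$. So $s_i$ exists and is unique, and $c_j>0$. Each $W_j$ is negative on $(0,s_i)$ and vanishes at $s_i$. The claims about $Z_i$ now follow from \eqref{rec}.

By \eqref{poles}, $Z_j(s)+1/(m_js)$ is nondecreasing on $(0,s_j)$. Comparing its value at $s_i$ with its limit at $s_j$ gives $c_j(1/s_i-1/s_j)\le m_j$. Summing over the children yields $1/s_i\le\max_j1/s_j+4N$.
\end{proof}

\begin{lemma}\label{hidden}
Let $\theta=1/(25\kappa d^2)$. Then $Z_o$ has at most one pole in $(0,\theta]$, and such a pole exceeds $1/(4N^2)$. If $\mu_o\le\kappa$, there is no such pole.
\end{lemma}
\begin{proof}
We show by induction that if $i$ has height $k$ and $\mu_i\le\kappa$, then $Z_i$ is finite and at most $5k$ on $(0,\theta]$. Lemma \ref{defined} covers leaves, and all $s\le s_i$. Let $s_i<s\le\theta$. For each child $j$, the function $W_j$ has no pole in $(0,\theta]$, increases there, and vanishes at $s_i$. Since $c_j\le1/4$,
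\[
0<W_j(s)\le5(k-1)+\frac1{c_j}\le\frac{5k-1}{4c_j}.
\]
The weights $c_j$ sum to $1/4$, so \eqref{rec} gives
\[
\frac1{Z_i(s)}\ge\frac1{5k-1}-\frac1{25d^2}\ge\frac1{5k}.
\]
This completes the induction, which includes $o$ when $\mu_o\le\kappa$.

For arbitrary $\mu_o$, the functions $W_j$ of the children of $o$ are still positive and increasing on $(s_o,\theta]$. Hence $1/Z_o$ is strictly decreasing there and has at most one zero. There is no pole in $(0,s_o]$, and $s_o\ge1/(4dN)>1/(4N^2)$.
\end{proof}

\subsection{Number of Iterations}

The weights at any vertex sum to at most $1/2$. Thus $M_0$ is a Markov matrix, reversible with respect to $v$, with diagonal at least $1/2$ and spectrum in $[0,1]$. By \eqref{poles}, the eigenvalues of $S_0=Q^{-1}M_0Q$ that occur in the expansion of $e_o$ are the numbers $1-s$ with $s$ a pole of $Z_o$.

\begin{proposition}\label{spanning}
Suppose that $\mu_o\le\kappa$, and run Algorithm \ref{alg} on a breadth-first spanning tree, whose depth $d$ is the eccentricity of $o$. Then $M_0$ is a reversible design with spectral gap at least $1/(4dN)$, and
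\[
\max_j\big|(M_0^k)_{jo}/v_j-1\big|\le Ne^{-k/(25\kappa d^2)},\qquad t^*\le25\kappa d^2\log(N/\varepsilon).
\]
\end{proposition}
\begin{proof}
The chain is irreducible and has a positive diagonal. Lemma \ref{hidden} gives $\|S_0^ke_o-r_or\|\le e^{-\theta k}$. The first inequality follows because
\[
(M_0^k)_{jo}/v_j=(S_0^k)_{oj}/(r_or_j)=(M_0^k)_{oj}/v_o .
\]
The bound at $o$ therefore holds on all of $\Delta$ at time $\lceil\theta^{-1}\log(N/\varepsilon)\rceil$, which gives the second.

For the gap, delete row and column $o$ of $I-S_0$. This leaves one positive definite block for each child $j$ of $o$. The smallest eigenvalue of that block has a positive eigenvector, by the Perron--Frobenius theorem. It is thus a pole of the $(j,j)$ entry of the resolvent, which is a multiple of $Z_j/W_j$. So it is at least $s_o\ge1/(4dN)$, and Cauchy interlacing finishes the proof.
\end{proof}

In particular, every connected graph has a symmetric chain that mixes from a prescribed state in $O(d^2\log n)$ steps. The chains of \cite{OZ} mix from all states, but to a perturbed steady state. We next allow an arbitrarily heavy state $o$, and ignore distant states of small total mass.

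\begin{theorem}\label{upper}
For the safe set \eqref{safe} on any connected undirected graph, with any $v>0$, there is a reversible design with
\[
t^*\le100\,\kappa\,R(\varepsilon/4)^2\log(N/\varepsilon).
\]
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the ball of radius $d=R(\varepsilon/4)$ about $o$. Then $v(\mathcal B)>1-\varepsilon/4$, so $1/v(\mathcal B)<1+\varepsilon/3$. If $d=0$, the bound at $o$ is vacuous and every design has $t^*=0$. Otherwise run Algorithm \ref{alg} on a breadth-first tree of $\mathcal B$.

Let $\gamma$ be the exceptional pole of Lemma \ref{hidden}, or let $\gamma=1$ if there is none. Set
\[
t=\big\lceil\theta^{-1}\log(8N^3/\varepsilon)\big\rceil,\qquad F(z)=z^t\ell_\gamma(z).
\]
Then $F(1)=1$, $F(1-\gamma)=0$, and $|F|\le e^{-\theta t}/\gamma\le\varepsilon/(2N)$ on $[0,1-\theta]$. For $j\in\mathcal B$, the eigenvalue $1$ contributes $r_or_j/v(\mathcal B)$ to $F(S_0)_{oj}$. Hence
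\[
\frac{F(M_0)_{oj}}{v_o}=\frac{F(S_0)_{oj}}{r_or_j}\le\frac1{v(\mathcal B)}+\frac\varepsilon2<1+\varepsilon .
\]
For $j\notin\mathcal B$ this entry is zero.

Add a sufficiently small positive weight to every edge of the graph. The resulting matrix $M$ is a reversible design, and the strict inequalities $F(M)_{oj}<(1+\varepsilon)v_o$ persist. For every $x[0]\in\Delta$ they give
\[
x_o[t+1]\le(1-\gamma)\,x_o[t]+\gamma(1+\varepsilon)v_o .
\]
Safety at time $t$ thus implies safety at time $t+1$, so $t^*\le t$. Finally, $t\le\theta^{-1}\log(16N^3/\varepsilon)\le4\theta^{-1}\log(N/\varepsilon)$.
\end{proof}

When $\varepsilon\le1/(2N)$, the radii in Theorems \ref{lower} and \ref{upper} both equal the eccentricity of $o$. If this is at least $30\log N$, the two theorems determine the optimum within a factor $O(\kappa\log^2N)$.

\section{Examples}\label{examples}

In the first two subsections $v$ is uniform, so $P=S=M$ for a reversible design. We use the identity
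\begin{equation}\label{two}
s'\,\ell_\gamma(1-s)-s\,\ell_\gamma(1-s')=s'-s,
\end{equation}
which shows that a certificate cannot cancel two different slow modes.

\subsection{The Fastest Mixing Chain Can Be Far from Optimal}

Join two hubs by an edge and attach $m\ge2$ leaves to each, so that $n=2m+2$. Let $o$ be a leaf. The SDP of \cite{JA} minimizes the spectral radius $\lambda$ of $M-v\one^T$ over reversible chains on this graph.

\begin{proposition}
On this graph the SDP has a unique solution, and for it $t^*\ge m\log(1/(4\varepsilon))$. Another reversible design has $t^*\le225\log(n/\varepsilon)$ and at least $1/12$ of the optimal spectral gap.
\end{proposition}
\begin{proof}
Write $M=I-L$, where $L$ is a weighted Laplacian. Let $\phi$ equal $1$ on one hub and $1+\sqrt2$ on its leaves, with the opposite values on the other star. Then $\phi^TL\phi$ is twice the sum of the weighted degrees of the hubs, so it is at most $4$. Hence $\lambda\ge1-s$, where
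\[
s=\frac4{\|\phi\|^2}=\frac2{1+(3+2\sqrt2)m}\le\frac1n .
\]
Equality requires that $L\phi=s\phi$ and that both hubs have weighted degree $1$. This forces the weight $s'=(1+1/\sqrt2)s$ on every leaf edge, and $1-ms'$ on the central edge. Note that $ms'<0.6$. For these weights $L\phi=s\phi$ does hold, and the nonzero eigenvalues of $L$ are
\[
s,\qquad s'\ \ (2m-2\text{ times}),\qquad(m+1)s',\qquad2-s-(m-1)s' .
\]
All lie in $[s,2-s]$, so this chain is the unique optimum.

Apply \eqref{cert1} to $\phi$, and to $e_o-e_{o'}$ for a sibling $o'$ of $o$. These eigenvectors have eigenvalues $1-s$ and $1-s'$, and both attain their largest modulus at $o$. By \eqref{qbounds}, $|\ell_\gamma(1-s)|$ and $|\ell_\gamma(1-s')|$ are at most $\varepsilon(1-s')^{-t^*}$. Then \eqref{two} gives
\[
\varepsilon(1-s')^{-t^*}\ge\frac{s'-s}{s'+s}=\frac1{1+2\sqrt2}>\frac14 .
\]
Since $-\log(1-s')\le s'/(1-s')\le1/m$, the lower bound follows. The second design is that of Proposition \ref{spanning} with $d=3$.
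\end{proof}

At a margin of $10\%$, the heuristic therefore needs $\Omega(n)$ iterations where $O(\log n)$ suffice.

\subsection{Both Bounds Are Attained}

\emph{Paths.} Let $o=1$ be an endpoint of the path on $n\ge9$ states. Every design is reversible, because the stationary flows across each edge must balance. Let $0=\omega_1<\omega_2<\dots<\omega_n$ be the eigenvalues of the tridiagonal matrix $I-M$, with unit eigenvectors $\phi_k$. The corner entry of its resolvent is a constant divided by the characteristic polynomial. Taking residues shows that $\phi_k(1)\phi_k(n)\prod_{j\ne k}(\omega_j-\omega_k)$ does not depend on $k$. Comparing with $k=1$ and using $|\phi_k(n)|\le1$, we get
\[
|\phi_2(1)|\ge\frac{\omega_3}{n(\omega_3-\omega_2)},\qquad|\phi_3(1)|\ge\frac{\omega_2}{n(\omega_3-\omega_2)} .
\]
Comparison with the unweighted path Laplacian gives $\omega_3\le2-2\cos(2\pi/n)\le40/n^2<1/2$. By \eqref{cert2}, $|(\ell_\gamma q)(1-\omega_k)\,\phi_k(1)|\le\varepsilon$ for $k=2,3$. Together with \eqref{qbounds} and \eqref{two}, these inequalities give $(1-\omega_3)^{t^*}\le2\varepsilon n$. Every design thus has
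\[
t^*\ge\frac{n^2}{80}\log\frac1{2\varepsilon n}.
\]
For $\varepsilon\le n^{-2}$ this matches Theorem \ref{upper} up to a constant.

\emph{Subdivided binary trees.} Take integers $h\ge120$ and $k\ge\log_2h$. Attach $o$ above the root of the complete binary tree with $2^k-1$ vertices, and replace each edge by a path of $h$ edges. Then $n=1+h(2^k-1)$ and $\log n\le2k$. At least half of the states have depth greater than $h(k-1)$. So for $\varepsilon\le1/4$,
\[
D=R(2\varepsilon)\ge hk/2\ge(h/4)\log n\ge30\log n .
\]
Give every edge the weight $1/6$, and let $\theta=(14h)^{-2}$. We claim that $Z_i$ is finite and at most $7(h+a)$ on $(0,\theta]$, where $a\le h$ is the distance from $i$ down to the nearest branching vertex or leaf.

The claim holds at leaves. Siblings have the same function $W$, and \eqref{rec} gives $Z_i\le0$ wherever $W\le0$. Where $W>0$, induction and \eqref{rec} give
\[
\frac1{Z_i}\ge\frac1{7(h+a)-1}-\theta\ge\frac1{7(h+a)}\qquad\text{or}\qquad\frac1{Z_i}\ge\frac2{14h-1}-\theta\ge\frac1{7h},
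\]
according as $i$ has one child or two. This proves the claim. As in Proposition \ref{spanning},
\[
t^*\le196h^2\log(n/\varepsilon)\le3136\,(D/\log n)^2\log(n/\varepsilon),
\]
which matches \eqref{low2} up to a constant.

\subsection{Swarm Guidance without Reversibility}

Let $v_i=w$ for $i\ne o$ and $v_o=2w/(1+\varepsilon)$, where $w$ normalizes $v$. Take $b=2$ and $\varepsilon\le1/4$. Then \eqref{safe} is the uniform density bound $x\le2w\one$, with $\kappa=1$ and $N\le n+1$. By Theorem \ref{lower}, every reversible design has
\[
t^*=\Omega\Big(\frac{n\log(n/\varepsilon)}{\log^2n}\Big)\ \text{ on a large square grid},\qquad
t^*=\Omega\Big(\frac{n^2\log(n/\varepsilon)}{\log^2n}\Big)\ \text{ on a long cycle}.
\]

Now suppose that the graph has a Hamiltonian cycle, as cycles and square grids of even side do. Let an agent at $o$ advance along it with probability $a=w/v_o<1$ and otherwise stay. Let all other agents always advance. This chain is ergodic and has steady state $v$. Its characteristic polynomial is $z^n-(1-a)z^{n-1}-a$, so
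\[
M^n=(1-a)M^{n-1}+aI .
\]
As in \cite[Remark 2]{OK}, convexity of the safe set gives $t^*\le n-1$, whatever the margin. Reversibility therefore cannot be dropped from Theorem \ref{lower}.

\section{Conclusion}

For one tight density bound, a nearly uniform steady state, a small margin and an eccentricity $D$ above a large multiple of $\log n$, the best reversible chain needs $D^2\log(n/\varepsilon)$ iterations up to a factor $O(\log^2n)$. In this range no reversible design removes the logarithmic dependence on the margin found in \cite{JA}. The relaxation time in that estimate can, however, be replaced by $D^2$. Both ends of the logarithmic interval occur, so a sharper answer must use more of the graph than $n$ and $D$. We have not determined the optimum for several equally tight bounds, or over nonreversible chains.

\end{document}
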